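# Superefficiency over shrinking neighborhoods: a proof with one threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Cai and Low (2005) on the cost of superefficiency over Hölder classes when squared error is averaged over a shrinking neighborhood. One estimator attains the upper bounds in all three regimes: a piecewise polynomial fit, soft thresholded once in the seminorm that defines the loss. Its analysis needs only Taylor's theorem, the triangle inequality and one chi-squared exponential moment. No wavelets or oracle inequalities are used. The bounds hold for finite samples, uniformly in the size of the neighborhood.

## 1. Introduction

Whether a function estimator can be exceptionally accurate at one parameter while keeping the minimax rate depends on the loss. Under integrated squared error it can [Brown, Low and Zhao (1997)]. Under squared error at a point it cannot, and for this reason pointwise adaptation costs a logarithmic factor [Lepski (1990), Brown and Low (1996)].

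Cai and Low (2005) determined what happens between these extremes. Suppose that

$$Z_n(t)=\int_0^t f(x)\,dx+n^{-1/2}W(t),\qquad 0\le t\le1,$$

is observed, with $W$ a standard Brownian motion. For a neighborhood $I=[x_0-c,x_0+c]\subset[0,1]$, put

$$\|u\|^2=\frac1{2c}\int_I u^2,\qquad R(\hat f,f)=E_f\|\hat f-f\|^2 .$$

For $c=0$, put $\|u\|=|u(x_0)|$ and $1/c=\infty$. Their Theorem 1 gives the order of the smallest maximum risk that is compatible with a prescribed degree of superefficiency.

Their lower bounds rest on the constrained risk inequality of Brown and Low (1996), for which Duchi and Ruan (2018) have since given a short argument covering general losses. Most of the work lies in the upper bounds. These use three different wavelet estimators, two of them analyzed through the block James–Stein oracle inequality of Cai (1999). We are not aware of a later proof of the full theorem.

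The proof given here shrinks a linear estimator toward the favored function by a distance $t$, *measured in the seminorm of the loss*. This adds at most $t$ to the error, whatever the true function is. At the favored function, the error is the amount by which the norm of the noise exceeds $t$. It remains only to choose $t$, and the three regimes come from a single formula for it.

Section 2 states the theorem and defines the estimator. Section 3 records a by-product on adaptation. Section 4 compares the argument with earlier work, and Section 5 contains the proofs.

## 2. Superefficiency

For $\alpha>0$ let $k=\lceil\alpha\rceil-1$, and define

$$F(\alpha,M)=\{f:\ |f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^{\alpha-k}\ \text{ for all }x,y\in[0,1]\}.$$

Write $\bar R(\hat f)=\sup_{f\in F(\alpha,M)}R(\hat f,f)$, and let $r_n=n^{-2\alpha/(1+2\alpha)}$ be the minimax rate.

### 2.1. The cost of superefficiency

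Let $c=c_n$ depend on $n$. The estimator sequences that improve on the minimax rate at $f_0$ by a factor $B_n$ form the class

$$\Delta(f_0)=\{(\hat f_n):\ R(\hat f_n,f_0)=O(r_n/B_n)\}.$$

**Theorem 1** [Cai and Low (2005)]. *Let $0<x_0<1$, $0<M'<M$, $f_0\in F(\alpha,M')$ and $c_n=d_nn^{-1/(1+2\alpha)}$. Assume that $B_n\to\infty$ and $n/\log B_n\to\infty$. Define a rate $\psi_n$ in the following three cases.*

(i) *If $d_n(\log B_n)^{-1/(1+2\alpha)}\to0$, let $\psi_n=(n^{-1}\log B_n)^{2\alpha/(1+2\alpha)}$.*

(ii) *If $\liminf d_n(\log B_n)^{-1/(1+2\alpha)}>0$ and $d_n/\log B_n\to0$, let $\psi_n=r_n(\log B_n)/d_n$.*

(iii) *If $\liminf d_n/\log B_n>0$, let $\psi_n=r_n$.*

*In each case some sequence in $\Delta(f_0)$ satisfies $\limsup\bar R(\hat f_n)/\psi_n<\infty$. In cases* (i) *and* (ii)*, every sequence in $\Delta(f_0)$ satisfies $\liminf\bar R(\hat f_n)/\psi_n>0$.*

We deduce this from a finite-sample statement that covers all cases at once. Given $B>1$, set

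$$L=\log B,\qquad h=\Big(\frac Ln\Big)^{1/(1+2\alpha)},\qquad \rho=h^{2\alpha}\min\Big(1,\frac hc\Big)=\min\Big(h^{2\alpha},\frac L{nc}\Big).$$

**Theorem 2.** *Suppose that $1\le L\le n$.*

(a) *If $f_0\in F(\alpha,M')$ with $M'<M$, then every estimator satisfies*

$$\bar R(\hat f)^{1/2}+\{B\,R(\hat f,f_0)\}^{1/2}\ge\varepsilon\rho^{1/2},$$

*where $\varepsilon>0$ depends only on $\alpha$ and $M-M'$.*

(b) *If $f_0\in F(\alpha,M)$, then the estimator* (4) *below satisfies*

$$R(\hat f,f_0)\le Cr_n/B\qquad\text{and}\qquad\bar R(\hat f)\le C(r_n+\rho),$$

*where $C$ depends only on $\alpha$ and $M$.*

For global estimation take $x_0=c=1/2$ and $L=\kappa n^{1/(1+2\alpha)}$ with $\kappa>0$ fixed. Then $\rho\le2\kappa r_n$, so part (b) also contains Theorem 2 of Cai and Low (2005) on exponentially small risk at $f_0$.

### 2.2. The estimator

Fix a degree $q\ge k$; for Theorem 2 we take $q=k$. Norms on a finite-dimensional space are equivalent. By rescaling, there is therefore a constant $K=K(q)\ge1$ such that

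$$\sup_J p^2\le\frac K{|J|}\int_J p^2 \tag{1}$$

for every interval $J$ of length $|J|>0$ and every polynomial $p$ of degree at most $q$.

Partition $[0,1]$ into $m$ disjoint intervals of length $1/m$, and call those that meet $I$ *cells*. Let $V_m$ be the space of functions that are polynomials of degree at most $q$ on each cell and vanish elsewhere. Given an $L^2[0,1]$-orthonormal basis $e_1,\dots,e_D$ of $V_m$, define the projection estimator and its threshold by

$$Y_m=\sum_{j=1}^D\Big(\int e_j\,dZ_n\Big)e_j,\qquad t_m^2=\frac{4K}n\Big\{2(q+1)m+L\min\Big(m,\frac1c\Big)\Big\}. \tag{2}$$

Choose

$$m=\lceil1/h\rceil\ \text{ if }c\le h,\qquad m=\lceil n^{1/(1+2\alpha)}\rceil\ \text{ if }c>h. \tag{3}$$

Let $Y_m^0$ be $Y_m$ computed from the centered data $dZ_n-f_0\,dx$. The estimator is

$$\hat f=f_0+\Big(1-\frac{t_m}{\|Y_m^0\|}\Big)_+Y_m^0, \tag{4}$$

with $\hat f=f_0$ when $\|Y_m^0\|=0$.

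## 3. Adaptive estimation

This section is not needed for Theorem 1. It shows that the same thresholds give adaptation when they are used in a standard selection rule of Lepski's type, in the form found in Laurent, Ludeña and Prieur (2008) and Goldenshluger and Lepski (2011).

Fix $q$, let $n\ge2$ and take $B=n^2$ in (2). Let $\hat m$ be the smallest minimizer over $\{1,\dots,n\}$ of

$$G(m)=\max_{m\le l\le n}\big(\|Y_l-Y_m\|-2t_l\big)_++2t_m .$$

The estimator $Y_{\hat m}$ uses neither $\alpha$ nor $M$.

**Theorem 3.** *For all $0<\alpha\le q+1$ and $M>0$, there is a constant $C=C(q,\alpha,M)$ such that*

$$\bar R(Y_{\hat m})\le C\Big[r_n+\min\Big\{\Big(\frac{\log n}n\Big)^{2\alpha/(1+2\alpha)},\frac{\log n}{nc}\Big\}\Big].$$

These are the rates that Cai and Low (2005, Theorem 3) obtain with wavelet procedures. Their results about those particular procedures are not reproved here.

## 4. Discussion

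The simplification lies in the upper bounds. The original proof uses a thresholded Coiflet coefficient in case (i), a block running across resolution levels in case (ii), and one block per level in case (iii). It draws on regular wavelet bases of the interval, the decay of wavelet coefficients, a lemma comparing local loss with sums of coefficients, and the James–Stein oracle inequality.

Here (4) replaces the three estimators, and Lemma 1 below replaces those tools. The three regimes can be read from (2). The term of order $m/n$ is the ordinary variance, and the term of order $L\min(m,1/c)/n$ is the price of superefficiency. For $c\le h$ that price is reduced by coarsening the partition. For $c>h$ it is of order $L/(nc)$, which matters only while it exceeds $r_n$.

The individual ingredients are known. Shrinking toward a favored point is Hodges's device; see Le Cam (1953). The map in (4) is the vector form of soft thresholding [Donoho and Johnstone (1994)] familiar from the group lasso [Yuan and Lin (2006)]. Cai and Low already soft threshold a local average in case (i), and pooling all local information in one decision is the idea behind their vertical block. Piecewise polynomials and inequality (1) are standard in model selection [Barron, Birgé and Massart (1999)]. What is added here is the observation that one threshold in the seminorm of the loss handles every neighborhood size.

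No new method is claimed for the lower bound. It combines the perturbation from case (i) of Cai and Low, which serves unchanged for every $c$, with the Cauchy–Schwarz proof of the Brown–Low inequality as given by Duchi and Ruan (2018).

## 5. Proofs

Below, $C$ denotes constants depending only on $q$, $\alpha$ and $M$.

### 5.1. A preparatory result

Let $\Pi_m$ be the orthogonal projection of $L^2[0,1]$ onto $V_m$. Then

$$Y_m=\Pi_mf+\xi_m,\qquad \xi_m=n^{-1/2}\sum_{j=1}^Dz_je_j,$$

where the $z_j=\int e_j\,dW$ are independent standard normal variables. Put

$$\zeta_m=(\|\xi_m\|-t_m)_+,\qquad b_m=2\sqrt K\,Mm^{-\alpha}.$$

**Lemma 1.** *For every $m\ge1$ and $f\in F(\alpha,M)$,*

$$\|Y_m-f\|\le b_m+t_m+\zeta_m\qquad\text{and}\qquad E\zeta_m^2\le\frac{4Km}{nB}.$$

*Proof.* On a cell $J$, the Taylor polynomial $T$ of $f$ of degree $k$ at the midpoint satisfies $|f-T|\le Mm^{-\alpha}$. On $J$ the polynomial $\Pi_mf-T$ is an orthogonal projection of $f-T$, so (1) gives

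$$\sup_J(\Pi_mf-T)^2\le Km\int_J(f-T)^2\le KM^2m^{-2\alpha}.$$

The cells cover $I$, and hence $\|\Pi_mf-f\|\le b_m$. Since $\|\xi_m\|\le t_m+\zeta_m$, the first claim follows.

Let $a=K\min(m,1/c)$. Every $p\in V_m$ satisfies $\|p\|^2\le a\int_0^1p^2$: the factor $Km$ comes from (1), and the factor $K/c$ from the definition of $\|\cdot\|$. Thus $\|\xi_m\|^2\le aS/n$, where $S=\sum_j z_j^2$.

There are at most $2cm+2$ cells, so $aD\le a(q+1)(2cm+2)\le4K(q+1)m$. By (2), this gives $t_m^2\ge a(2D+4L)/n$. Now use $(x-t)_+^2\le(x^2-t^2)_+$ for $x,t\ge0$, then $y_+\le4e^{y/4}$, and finally $Ee^{S/4}=2^{D/2}\le e^{D/2}$:

$$E\zeta_m^2\le\frac an\,E(S-2D-4L)_+\le\frac{4a}n\,e^{-D/2-L}\,Ee^{S/4}\le\frac{4Km}{nB}.\qquad\square$$

### 5.2. Proof of the main results

**Proof of Theorem 2.**

*Lower bound.* Fix a smooth, compactly supported function $\phi$ equal to 1 on $[-1,1]$. Its $k$th derivative is bounded and Lipschitz, so it is Hölder of order $\alpha-k$ with some constant $H$. Choose $\varepsilon>0$ with $\varepsilon H\le M-M'$ and $\varepsilon^2\int\phi^2\le1$. Let

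$$g(x)=\varepsilon h^\alpha\phi\big((x-x_0)/h\big),\qquad f_1=f_0+g.$$

Then

$$f_1\in F(\alpha,M),\qquad n\int_0^1g^2\le nh^{1+2\alpha}=L,\qquad\|g\|^2\ge\varepsilon^2\rho,$$

the last because $g=\varepsilon h^\alpha$ within distance $h$ of $x_0$.

Under $f_0$, the likelihood ratio of $f_1$ to $f_0$ is $\Lambda=\exp(\sqrt n\int_0^1 g\,dW-\frac n2\int_0^1 g^2)$. Hence $E_{f_0}\Lambda^2=\exp(n\int_0^1 g^2)\le B$. The triangle and Cauchy–Schwarz inequalities give

$$\varepsilon\rho^{1/2}\le\|g\|\le E_{f_1}\|\hat f-f_1\|+E_{f_0}\big(\Lambda\|\hat f-f_0\|\big)\le\bar R(\hat f)^{1/2}+\{B\,R(\hat f,f_0)\}^{1/2}.$$

*Upper bound.* Since $1\le L\le n$, we have $1\le1/h\le n^{1/(1+2\alpha)}=nr_n$. The choice (3) therefore satisfies $m/n\le2r_n$. Moreover:

- if $c\le h$, then $m^{-2\alpha}\le h^{2\alpha}=\rho$ and $Lm/n\le2L/(nh)=2\rho$;
- if $c>h$, then $m^{-2\alpha}\le r_n$ and $L/(nc)=\rho$.

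In either case,

$$b_m^2+t_m^2\le C(r_n+\rho). \tag{5}$$

When $f=f_0$ we have $Y_m^0=\xi_m$, so $\|\hat f-f_0\|=\zeta_m$. By Lemma 1,

$$R(\hat f,f_0)=E\zeta_m^2\le8Kr_n/B. \tag{6}$$

For general $f\in F(\alpha,M)$, the centered data have signal $f-f_0\in F(\alpha,2M)$. The shrinkage in (4) moves $Y_m^0$ by at most $t_m$ in $\|\cdot\|$. Lemma 1, with $2M$ in place of $M$, yields

$$\|\hat f-f\|\le t_m+\|Y_m^0-(f-f_0)\|\le2b_m+2t_m+\zeta_m .$$

Square, take expectations, and apply (5) and (6). $\square$

**Proof of Theorem 1.** Take $B=B_n$ and $c=c_n$. Then $1\le L\le n$ for all large $n$, so Theorem 2 applies, with

$$\rho=r_n\min\{L^{2\alpha/(1+2\alpha)},\ L/d_n\}.$$

The ratio of the first entry of this minimum to the second is $d_nL^{-1/(1+2\alpha)}$. Hence in cases (i) and (ii) we have $\rho\asymp\psi_n$ and $\rho/r_n\to\infty$. In case (iii), $\rho=O(r_n)$.

In all three cases, part (b) gives a sequence in $\Delta(f_0)$ with maximum risk $O(\psi_n)$. For any sequence in $\Delta(f_0)$, part (a) gives

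$$\bar R(\hat f_n)^{1/2}\ge\varepsilon\rho^{1/2}-O(r_n^{1/2}).$$

In cases (i) and (ii) the right side is $(\varepsilon-o(1))\rho^{1/2}$, which proves the lower bounds. $\square$

**Proof of Theorem 3.** Let $f\in F(\alpha,M)$ and $\zeta=\max_{l\le n}\zeta_l$. Since $B=n^2$, Lemma 1 gives $E\zeta^2\le\sum_{l\le n}E\zeta_l^2\le4K/n$.

As $b_l$ decreases and $t_l$ increases with $l$, the lemma also gives $\|Y_l-Y_m\|\le2(b_m+t_l+\zeta)$ for $m\le l\le n$. Therefore $G(m)\le2(b_m+t_m+\zeta)$.

For $m\le l$, the definition of $G$ gives $\|Y_l-Y_m\|\le G(m)+2t_l\le G(m)+G(l)$, and the last bound is symmetric in $l$ and $m$. Consequently, for every $m\le n$,

$$\|Y_{\hat m}-f\|\le2G(m)+\|Y_m-f\|\le5(b_m+t_m+\zeta).$$

Here $L=2\log n$ lies in $[1,n]$, and the value of $m$ in (3) is at most $n$. Take this value, square, take expectations and apply (5). $\square$

## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

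Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Duchi, J. C. and Ruan, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

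Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.* **2** 993–1020.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–330.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. Ser. B* **68** 49–67.
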